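# Limits of stationary points for smoothed and penalized joint chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Joint chance constraints can be treated by smoothing the indicator function and penalizing the smoothed constraint. Bernhard, Liers and Stingl related stationary points of the penalty problems to KKT-points of the smoothed problem and asked for a corresponding result for the original problem. We let both parameters tend to infinity, at unrelated speeds. For continuously differentiable constraints and any distribution with bounded support, every accumulation point satisfies a multiplier rule for the original problem. The rule consists of a surface integral and a singular measure. The singular measure vanishes if the density is bounded, critical points in the random parameter satisfy an integrability condition, and almost every boundary scenario is regular. Feasible accumulation points are then Fritz John points in Clarke's sense, and KKT-points under a constraint qualification. A polynomial example shows that Lipschitz continuity of the probability function alone does not suffice. For the hyperbolic tangent smoothing in its recommended parameter range, positive continuous densities and two mild boundary hypotheses, we give a necessary and sufficient condition for Lipschitz continuity and the Fritz John property to hold however the constraints depend on the decision.

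## 1 Introduction

The subject of this paper is the joint chance-constrained problem

$$\begin{aligned}\min_x\quad &g_0(x)\\ \text{s.t.}\quad&\varphi(x):=\mathbb P_{\delta\sim\mu}\big(g_j(x,\delta)\ge0\ \ \forall j=1,\dots,J\big)\ge p\\ &x\in\mathcal X.\end{aligned}\tag{$P$}$$

Throughout, $g_0:\mathbb R^n\to\mathbb R$ and $g=(g_1,\dots,g_J):\mathbb R^n\times\mathbb R^d\to\mathbb R^J$ are continuously differentiable, $\mathcal X$ is closed and convex, and $\mu$ has compact support $\Delta$. No convexity is required of $g_0$ or $g$.

Bernhard et al. [2024] smooth the chance constraint and move it into the objective with a quadratic penalty. Their Theorem 5 and Corollary 1 describe the accumulation points of stationary points when $\mathcal X$ is a box, the penalty parameter grows and the smoothing parameter is fixed. Infeasible limits are KKT-points of a feasibility problem, and feasible limits satisfying the LICQ are KKT-points of the *smoothed* problem. For $(P)$ itself, their optimality result covers only global minimizers. They ask whether a KKT result holds when $\varphi$ is locally Lipschitz continuous, and which conditions on the data give this continuity.

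We extend their theorem to $(P)$ and answer both questions. Call a boundary scenario *regular* if the Mangasarian–Fromovitz condition holds there with respect to $\delta$ and $\mu$ has a continuous density nearby.

1. Without further assumptions, every accumulation point satisfies a multiplier rule for $(P)$ that includes a measure on the non-regular scenarios (Theorem 2a).
2. Suppose that the density is bounded, that almost every boundary scenario is regular, and that the active gradients $\nabla_\delta g_j$ are non-zero or satisfy an integrability condition. Then $\varphi$ is locally Lipschitz continuous, we compute its Clarke subdifferential, and the alternative of Bernhard et al. holds for $(P)$ (Theorems 1 and 2b).
3. The first question has a negative answer, even for polynomial data and affine $\varphi$ (Example 1).
4. For non-zero active gradients, the condition in item 2 involves only the constraints at the limit point. For the hyperbolic tangent smoothing, and under the hypotheses of Theorem 4, it is the weakest such condition for continuously differentiable data.

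Convergence of KKT-points under smoothing has been studied by Hong et al. [2011] and Shan et al. [2014] for constraints that are convex in $x$. They assume differentiability or Lipschitz continuity of the probability function, together with further conditions. Kannan and Luedtke [2021] treat stationary points in non-convex probability maximization under additional distributional assumptions. Cui et al. [2022] combine non-smooth approximations with sampling and penalization. Gradient consistency for approximations made inside the probability is studied by van Ackooij et al. [2023], under convexity in $\delta$, and by van Ackooij et al. [2025].

Surface integral formulas for $\nabla\varphi$ go back to Raik [1975], Uryasev [1994] and Kibzun and Uryasev [1998]. Royset and Polak [2007] obtain subgradients when the constraints can be solved for one random component. Spherical-radial decompositions give Lipschitz continuity and subdifferential formulas under convexity or related structure in $\delta$, see Hantoute et al. [2019] and van Ackooij and Pérez-Aros [2021]. Our conditions allow non-convex scenario sets, coinciding constraints, critical points in $\delta$ and a non-differentiable $\varphi$ at the same time. On the other hand, several of these papers admit unbounded supports or non-smooth data, which we do not.

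Section 2 introduces the approximation and the assumptions. Section 3 contains the convergence theory, first for the smoothing and then for the penalization. Section 4 shows in what sense the assumptions are sharp, and Section 5 concludes.

## 2 Approximations and assumptions for joint chance-constrained problems

We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$, componentwise for vectors. The open $\rho$-neighbourhood of a set $K$ is $K^\rho$, and $\mathcal N_{\mathcal X}$ is the normal cone. By $\mathcal H$ we denote the $(d-1)$-dimensional Hausdorff measure. For $d=1$ this is the counting measure, and $\mathbb R^0$ is a point of measure one. We use Rademacher's theorem, the area formula and Lebesgue's density theorem as in Evans and Gariepy [1992]. Subsequences are not relabelled.

Let $O=[0,\infty)^J$ and $O_j=\{y\in O:y_j=0\}$.

**Definition 1** (Admissible smoothing). A sequence of continuously differentiable functions $\sigma_k:\mathbb R^J\to[0,1]$ is *admissible* if, for all $j$,

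1. $\sigma_k\to1$ locally uniformly in the interior of $O$, and $\sigma_k\to0$ locally uniformly outside $O$,
2. $\partial_j\sigma_k\to0$ locally uniformly outside $O_j$, and
3. $0\le\partial_j\sigma_k(y)\le\kappa_k(y_j)$ for continuous functions $\kappa_k$ with $\sup_k\int_{\mathbb R}\kappa_k<\infty$.

The smoothing used in the computations of Bernhard et al. [2024] is

$$\sigma_k(y)=h(-\beta_k|y_-|^2),\qquad h(t)=\nu\big(\tanh(t+c_\nu)+1\big),\qquad c_\nu=\operatorname{artanh}(1/\nu-1).\tag{1}$$

Here $\nu>1/2$, and they recommend values slightly above $1/2$. We have $h(0)=1$ and $0<h'(t)\le Ce^{2t}$. Hence (1) is admissible for $\beta_k\to\infty$, with $\kappa_k(t)=2C\beta_kt_-e^{-2\beta_kt^2}$. The products $\prod_j(1+e^{-\beta_ky_j})^{-1}$ are admissible as well.

Fix an admissible sequence and positive numbers $\lambda_k\to\infty$. The approximation problems are

$$\min_{x\in\mathcal X}\ F_k(x):=g_0(x)+\frac{\lambda_k}{2}\big(p-\varphi_k(x)\big)_+^2,\qquad \varphi_k(x):=\int\sigma_k(g(x,\delta))\,\mu(d\delta).\tag{$P_k$}$$

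A point $x\in\mathcal X$ is *stationary* for $(P_k)$ if $-\nabla F_k(x)\in\mathcal N_{\mathcal X}(x)$. A sequence $x^k\in\mathcal X$ is *asymptotically stationary* if $\operatorname{dist}(-\nabla F_k(x^k),\mathcal N_{\mathcal X}(x^k))\to0$.

Let $\varphi$ be Lipschitz continuous near $\bar x\in\mathcal X$, and let $\partial\varphi$ be the subdifferential of Clarke [1990]. A feasible $\bar x$ is a *Fritz John point* of $(P)$ if

$$\gamma\xi-\gamma_0\nabla g_0(\bar x)\in\mathcal N_{\mathcal X}(\bar x),\qquad\gamma\,(\varphi(\bar x)-p)=0$$

for some $\xi\in\partial\varphi(\bar x)$ and some $\gamma_0,\gamma\ge0$ that are not both zero. It is a *KKT-point* if one can take $\gamma_0=1$. We call $\bar x$ a KKT-point of the feasibility problem

$$\max_{x\in\mathcal X}\varphi(x)\tag{$P_f$}$$

if $\partial\varphi(\bar x)\cap\mathcal N_{\mathcal X}(\bar x)\ne\emptyset$.

Our assumptions concern a single point $\bar x$. Put $G_j=g_j(\bar x,\cdot)$, $G=(G_1,\dots,G_J)$ and

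$$\Gamma_j=\{\delta\in\Delta:G(\delta)\in O_j\},\qquad\Gamma=\bigcup_j\Gamma_j,\qquad I(\delta)=\{j:\delta\in\Gamma_j\}.$$

Fix a closed set $Z$ such that $\mu$ has a continuous density $f$ on $\mathbb R^d\setminus Z$. The choice $Z=\Delta$ is always possible. For the uniform distribution on a full-dimensional polytope one takes $Z=\partial\Delta$.

**Definition 2** (Regular scenario). A point $\delta\in\Gamma$ is *regular* if $\delta\notin Z$ and some unit vector $e$ satisfies $e\cdot\nabla G_j(\delta)<0$ for all $j\in I(\delta)$. The set of regular points is $R$, and $S=\Gamma\setminus R$.

The set $R$ is open in $\Gamma$, so $S$ is compact.

**Assumption 1.** *The measure $\mu$ has a bounded density. For each $j$, either $C_j=\{\delta\in\Gamma_j:\nabla G_j(\delta)=0\}$ is empty, or there are an open set $U\supset C_j$ and constants $q>2$, $L>0$ such that, for all $x$ near $\bar x$, the map $\nabla_\delta g_j(x,\cdot)$ is $L$-Lipschitz on $U$ and*
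$$\int_U|\nabla_\delta g_j(x,\delta)|^{-q}\,d\delta\le L.$$

**Assumption 2.** $\mathcal H(S)=0$.

The next lemma helps to check both. Let $\Pi$ be the set of $\delta\in\Gamma$ at which two active gradients are non-zero and point in opposite directions.

**Lemma 1.** *a) The condition on $C_j$ in Assumption 1 holds if $g_j$ is twice continuously differentiable and $\nabla^2G_j$ has rank at least three on $C_j$.*

*b) Under Assumption 1, Assumption 2 is equivalent to $\mathcal H(\Gamma\cap Z)=\mathcal H(\Pi)=0$.*

*Proof.* a) Near a point of $C_j$, choose orthogonal coordinates $\delta=(y,w)$ with $y\in\mathbb R^3$ such that $\nabla^2_{yy}G_j$ is invertible. On a small product of closed balls and for $x$ near $\bar x$, the function $u=g_j(x,\cdot)$ satisfies
$$|\nabla_yu(y,w)-\nabla_yu(y',w)|\ge c|y-y'|$$
with some $c>0$. Let $y'$ minimize $|\nabla_yu(\cdot,w)|$. Then $|\nabla u(y,w)|\ge\frac c2|y-y'|$, so the integral of $|\nabla u|^{-5/2}$ over the product is bounded uniformly in $x$. The interiors of finitely many such products cover $C_j$. The Lipschitz condition holds because the Hessians are locally bounded.

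b) For small $\rho$ we have $|\nabla G_j|\le L\rho$ on $C_j^\rho$, and therefore $\operatorname{vol}(C_j^\rho)\le L(L\rho)^q$. Thus $O(\rho^{q-d})$ balls of radius $2\rho$ cover $C_j$, which gives $\mathcal H(C_j)=0$. The points with two linearly independent active gradients lie in finitely many $(d-2)$-dimensional manifolds, so they also form a null set. At all other points of $\Gamma\setminus Z$ the active gradients are non-zero and parallel. Such a point belongs to $S$ exactly if it belongs to $\Pi$. Finally, $\Gamma\cap Z\subset S$. □

In particular, Assumption 2 allows constraints to coincide. For $g_1=x_1-\delta$, $g_2=x_2-\delta$ and the uniform distribution on $[-1,1]$, both assumptions hold at $\bar x=0$, where $\varphi(x)=(1+\min\{x_1,x_2\})/2$ is not differentiable.

## 3 Theory for simultaneous smoothing and penalization

### 3.1 Smoothing

We describe $\nabla\varphi_k$ by the non-negative measures $\eta_j^{k,x}(d\delta)=\partial_j\sigma_k(g(x,\delta))\,\mu(d\delta)$. Differentiation under the integral gives

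$$\nabla\varphi_k(x)=\sum_j\int\nabla_xg_j(x,\delta)\,\eta_j^{k,x}(d\delta).\tag{2}$$

If a compact set $K$ does not meet $\Gamma_j$, then property 2 of Definition 1 provides a neighbourhood $V$ of $\bar x$ with

$$\sup_{x\in V}\eta_j^{k,x}(K)\to0.\tag{3}$$

A *weight* is a Borel map $\alpha:R\to[0,1]^J$ with $\sum_j\alpha_j=1$ and $\alpha_j=0$ outside $\Gamma_j$. Let $D(\bar x)$ be the set of all vectors

$$\int_R\sum_{j\in I(\delta)}\alpha_j(\delta)\frac{\nabla_xg_j(\bar x,\delta)}{|\nabla G_j(\delta)|}\,f(\delta)\,\mathcal H(d\delta),$$

where $\alpha$ is a weight for which the measures $\alpha_jf|\nabla G_j|^{-1}\mathcal H|_{R\cap\Gamma_j}$ are finite.

We need local coordinates at a point $\bar\delta\in R$. Put $I=I(\bar\delta)$, rotate $e$ into the last axis and write $\delta=(w,z)$. Choose a small open cylinder $Q=W\times(a,b)\ni\bar\delta$ whose closure avoids $Z$, such that on this closure and for $x$ near $\bar x$,

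- $g_j>0$ for $j\notin I$, and
- $\partial_zg_j<0$ and $g_j(x,w,a)>0>g_j(x,w,b)$ for $j\in I$.

We call $Q$ a *regular cylinder*. For $j\in I$, the zero $z_j(x,w)$ of $g_j(x,w,\cdot)$ is continuously differentiable. In $Q$, the system $g\ge0$ means $z\le\min_{j\in I}z_j(x,w)$.

Let $z_*=\min_{j\in I}z_j(\bar x,\cdot)$. Then $\Gamma\cap Q=R\cap Q$ is the part of the graph of $z_*$ that lies in $\Delta$, and $f=0$ on the rest of the graph. The function $z_*$ is differentiable at almost every $w$. There it has the same gradient as every $z_j(\bar x,\cdot)$ attaining the minimum. For these $w$ and $j$ we obtain, at $(w,z_*(w))$,

$$\sqrt{1+|\nabla z_*|^2}=\frac{|\nabla G_j|}{|\partial_zG_j|},\qquad\nabla_xz_j=\frac{\nabla_xg_j}{|\partial_zG_j|}.\tag{4}$$

We first identify the limit measures away from $S$. This needs neither assumption.

**Lemma 2.** *Let $x^k\to\bar x$ and $\eta_j^k=\eta_j^{k,x^k}$. There are a subsequence and a weight $\alpha$ such that*
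$$\int\psi\,d\eta_j^k\to\int_{R\cap\Gamma_j}\psi\,\frac{\alpha_jf}{|\nabla G_j|}\,d\mathcal H$$
*for all $j$ and all continuous $\psi$ with compact support in $\mathbb R^d\setminus S$.*

*Proof.* Let $Q$ be a regular cylinder. For $w\in W$ consider the measure
$$\pi_w^k(dz)=\sum_{j\in I}\partial_j\sigma_k(g(x^k,w,z))\,|\partial_zg_j(x^k,w,z)|\,dz$$
on $(a,b)$. Its density differs from $-\frac{d}{dz}\sigma_k(g(x^k,w,z))$ by the terms with $j\notin I$, which tend to zero uniformly by property 2. By property 1, its total mass therefore tends to $1$, uniformly in $w$. By property 2, its mass outside any neighbourhood of $z_*(w)$ tends to zero. Hence $\pi_w^k$ converges weakly to the unit mass at $z_*(w)$.

On $Q$, the density $f$ is bounded and $|\partial_zg_j|$ is bounded away from zero for $j\in I$. Together with (3), this shows that the $\eta_j^k$ are locally uniformly bounded on $\mathbb R^d\setminus S$. A subsequence converges vaguely on this set to measures $\eta_j$, which are carried by $R\cap\Gamma_j$ because of (3). For continuous $\psi$ with compact support in $Q$, dominated convergence yields
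$$\sum_{j\in I}\int\psi\,|\partial_zG_j|\,d\eta_j=\lim_k\int_W\int\psi f\,d\pi_w^k\,dw=\int_W(\psi f)(w,z_*(w))\,dw.$$
In particular, (4) holds $\eta_j$-almost everywhere in $Q$. We multiply this identity of measures by $\sqrt{1+|\nabla z_*|^2}$ and use the area formula. This gives $\sum_j|\nabla G_j|\,\eta_j=f\mathcal H|_R$ on $Q$, and hence on $\mathbb R^d\setminus S$. Suitable versions of the Radon–Nikodym derivatives of $|\nabla G_j|\eta_j$ with respect to $f\mathcal H|_R$ form the required weight. □

The next lemma prevents mass from collecting on null sets. Its first step is the integration by parts familiar from Malliavin calculus (Nualart [2006]).

**Lemma 3.** *Let Assumption 1 hold and let $K\subset\Gamma_j$ be compact. There are an open set $U\supset K$, a neighbourhood $V$ of $\bar x$ and a constant $\Lambda$ such that*
$$\int_U\kappa(g_j(x,\delta))\,d\delta\le\Lambda\int_{\mathbb R}\kappa\tag{5}$$
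*for all $x\in V$ and all continuous integrable $\kappa\ge0$. If $\mathcal H(K)=0$, then $U$ and $V$ can be chosen such that $\Lambda$ is arbitrarily small.*

*Proof.* We may assume $\int\kappa=1$. Put $u=g_j(x,\cdot)$ and $\Phi(t)=\int_{-\infty}^t\kappa\in[0,1]$.

We begin with the critical set, if it is non-empty. For small $\rho>0$ and for $\epsilon>0$ let
$$\theta=\min\{1,(2-\operatorname{dist}(\cdot,C_j)/\rho)_+\},\qquad Y=\frac{\nabla u}{|\nabla u|^2+\epsilon}.$$
If $x$ is close enough to $\bar x$, then $|\nabla u|\le3L\rho$ on $C_j^{2\rho}$. Almost everywhere on this set we then have $\nabla u\ne0$ and
$$|\nabla\theta\cdot Y|\le3L|\nabla u|^{-2},\qquad|\operatorname{div}Y|\le(d+2)L|\nabla u|^{-2}.$$
The field $\theta Y$ is Lipschitz continuous with compact support, so
$$\int\theta\,\kappa(u)\frac{|\nabla u|^2}{|\nabla u|^2+\epsilon}\,d\delta=-\int\Phi(u)\operatorname{div}(\theta Y)\,d\delta\le(d+5)L\int_{C_j^{2\rho}}|\nabla u|^{-2}\,d\delta.$$
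Letting $\epsilon\to0$ and applying Hölder's inequality, we get
$$\int_{C_j^\rho}\kappa(u)\,d\delta\le(d+5)L^{1+2/q}\operatorname{vol}(C_j^{2\rho})^{1-2/q}.$$
By the proof of Lemma 1b, the right-hand side tends to zero with $\rho$. Fix $\rho$ accordingly.

On the compact set $K\setminus C_j^\rho$ we have $\nabla G_j\ne0$. It is therefore a finite union of compact sets $K_i$, each contained in a rotated open cylinder $W_i\times(a_i,b_i)$ on which $|\partial_zu|\ge c>0$ for $x$ near $\bar x$. Let $W_i'\subset W_i$ be open and contain the projection of $K_i$. The substitution $t=u(w,z)$ gives
$$\int_{W_i'\times(a_i,b_i)}\kappa(u)\,d\delta\le c^{-1}\operatorname{vol}_{d-1}(W_i').$$
Take for $U$ the union of $C_j^\rho$ and the sets $W_i'\times(a_i,b_i)$. If $\mathcal H(K)=0$, the projections are null sets, and the $W_i'$ can be chosen with arbitrarily small volume. □

The two lemmas give Lipschitz continuity of $\varphi$, its subdifferential, and gradient consistency in the sense of Chen [2012].

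**Theorem 1.** *Let Assumption 1 hold. Then, on a ball around $\bar x$, the gradients $\nabla\varphi_k$ are uniformly bounded, $\varphi_k\to\varphi$ uniformly, and $\varphi$ is Lipschitz continuous. Moreover, $\mu(\Gamma)=0$.*

*If Assumption 2 holds as well, then $\partial\varphi(\bar x)=D(\bar x)$ and, for all $v\in\mathbb R^n$,*
$$\varphi'(\bar x;v)=\min_{\xi\in\partial\varphi(\bar x)}\xi\cdot v=\ell(v):=\int_R\min_{j\in I(\delta)}\frac{\nabla_xg_j(\bar x,\delta)\cdot v}{|\nabla G_j(\delta)|}\,f(\delta)\,\mathcal H(d\delta).$$
*In this case, for every sequence $x^k\to\bar x$, all accumulation points of $\nabla\varphi_k(x^k)$ belong to $\partial\varphi(\bar x)$.*

*Proof.* *Step 1: Lipschitz continuity.* Apply Lemma 3 with $K=\Gamma_j$ to obtain sets $U_j$. Choose a closed ball $V$ around $\bar x$ on which (5) holds for all $j$, and such that $g(x,\delta)\notin O_j$ for $x\in V$ and $\delta\in\Delta\setminus U_j$. Properties 2 and 3, the bounded density and (5) show that the masses of $\eta_j^{k,x}$ are bounded uniformly in $k$ and $x\in V$. By (2), so are the gradients.

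Let $\kappa$ in (5) decrease to the indicator function of $\{0\}$. We obtain $\mu(g(x,\cdot)\in\partial O)=0$ for $x\in V$, and in particular $\mu(\Gamma)=0$. Property 1 now gives $\varphi_k\to\varphi$ pointwise on $V$. By the gradient bound, the convergence is uniform and $\varphi$ is Lipschitz continuous.

Next let $\kappa$ run through an approximate identity. For continuous $0\le\psi\le1$ with compact support in $U_j\cap\{\nabla G_j\ne0\}$, using $G_j$ as a local coordinate shows that
$$\int\psi\,\kappa(G_j)\,d\delta\to\int_{\{G_j=0\}}\psi\,|\nabla G_j|^{-1}\,d\mathcal H.$$
Hence (5) implies
$$\int_{R\cap\Gamma_j}f\,|\nabla G_j|^{-1}\,d\mathcal H<\infty.\tag{6}$$
So $D(\bar x)$ is the image of the convex, weak\*-compact set of all weights under a weak\*-continuous linear map. It is convex and compact, and minimizing pointwise gives $\min_{\xi\in D(\bar x)}\xi\cdot v=\ell(v)$.

*Step 2: Limits of gradients.* From now on let $\mathcal H(S)=0$. For each $\epsilon>0$ there are $\rho\in(0,\epsilon)$ and a ball $V_\epsilon\subset V$ around $\bar x$ with
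$$\limsup_k\ \sup_{x\in V_\epsilon}\ \sum_j\eta_j^{k,x}(S^\rho)\le\epsilon.\tag{7}$$
Indeed, apply Lemma 3 with $K=S\cap\Gamma_j$ and small $\Lambda$, choose $\rho$ with $\overline{S^\rho}\cap\Gamma_j\subset U$, and use (3) on $\overline{S^\rho}\setminus U$.

Let $x^k\to\bar x$. Every subsequence has a further subsequence along which all $\eta_j^{k,x^k}$ converge weakly on $\Delta$. By (7) the limits vanish on $S$, and Lemma 2 identifies them elsewhere. By (2), all accumulation points of $\nabla\varphi_k(x^k)$ lie in $D(\bar x)$.

Subsequences of admissible sequences are admissible. So for each $v$ and $\epsilon>0$ we have $\nabla\varphi_k(x)\cdot v\ge\ell(v)-\epsilon$ for all large $k$ and all $x$ in a fixed neighbourhood of $\bar x$. Integrating along segments and letting $k\to\infty$ yields
$$\liminf_{x\to\bar x,\ t\downarrow0}\frac{\varphi(x+tv)-\varphi(x)}{t}\ge\ell(v).\tag{8}$$

*Step 3: The directional derivative.* Write $\varphi^\psi(x)=\int_{\{g(x,\cdot)\ge0\}}\psi\,d\mu$. Take $\epsilon,\rho$ as in (7) and a finite continuous partition of unity on $\Delta$ with the following three kinds of members $\psi$.

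- One member has support disjoint from $\Gamma$. For it, $\varphi^\psi$ is constant near $\bar x$.
- One member is supported in $S^\rho$. Since $\varphi^\psi$ is the pointwise limit of $\int\psi\,\sigma_k(g)\,d\mu$, estimate (7) shows that it is $C\epsilon$-Lipschitz on $V_\epsilon$. Here $C$ bounds all $|\nabla_xg_j|$ on $V\times\Delta$.
- The others are supported in regular cylinders. For them,
$$\varphi^\psi(x)=\int_W\int_a^{\min_{j\in I}z_j(x,w)}\psi f\,dz\,dw.$$
By dominated convergence, (4) and the area formula, $(\varphi^\psi)'(\bar x;v)$ is the integral defining $\ell(v)$ with $f$ replaced by $\psi f$.

By (6), the integral over $R\cap S^\rho$ of the absolute value of the integrand in $\ell(v)$ tends to zero with $\rho$. Summing over the partition and letting $\epsilon\to0$, we obtain $\varphi'(\bar x;v)=\ell(v)$. So equality holds in (8). Its left-hand side is $\min_{\xi\in\partial\varphi(\bar x)}\xi\cdot v$, and hence the compact convex sets $\partial\varphi(\bar x)$ and $D(\bar x)$ coincide. □

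### 3.2 Penalization

We now turn to the stationary points of $(P_k)$. For any sequence $x^k\to\bar x$, property 1 and Fatou's lemma give

$$\varphi(\bar x)-\mu(\Gamma)\le\liminf_k\varphi_k(x^k)\le\limsup_k\varphi_k(x^k)\le\varphi(\bar x).\tag{9}$$

The following is our main result. Its proof normalizes the multipliers as in the penalty proof of McShane [1973] and records concentration in a separate measure, in the spirit of Lions [1985].

**Theorem 2.** *Let $\{\sigma_k\}$ be admissible, let $\lambda_k\to\infty$, and let $\bar x$ be an accumulation point of an asymptotically stationary sequence.*

*a) There are numbers $\gamma_0,\gamma\ge0$ and finite non-negative measures $\omega_j$ on $S\cap\Gamma_j$, not all zero, and a vector $\xi$, which lies in $D(\bar x)$ if $\gamma>0$, such that*
$$\gamma\xi+\sum_j\int\nabla_xg_j(\bar x,\delta)\,\omega_j(d\delta)-\gamma_0\nabla g_0(\bar x)\in\mathcal N_{\mathcal X}(\bar x).\tag{10}$$
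*If $\varphi(\bar x)<p$, then $\gamma_0=0$. If $\varphi(\bar x)-\mu(\Gamma)>p$, then $\gamma$ and all $\omega_j$ vanish.*

*b) Let Assumptions 1 and 2 hold at $\bar x$. If $\bar x$ is infeasible for $(P)$, it is a KKT-point of $(P_f)$. If $\bar x$ is feasible, it is a Fritz John point of $(P)$. It is then a KKT-point of $(P)$, except possibly when $\varphi(\bar x)=p$ and $\bar x$ is a KKT-point of $(P_f)$. This exception cannot occur if $\ell(v)>0$ for some $v\in\mathcal X-\bar x$.*

*Proof.* a) Pass to a subsequence with $x^k\to\bar x$ for which the conclusion of Lemma 2 holds. Put
$$\gamma_k=\lambda_k\big(p-\varphi_k(x^k)\big)_+,\qquad t_k=1+\gamma_k+\gamma_k\sum_j\eta_j^k(\Delta).$$
Along a further subsequence, $1/t_k\to\gamma_0$, $\gamma_k/t_k\to\gamma$, and $(\gamma_k/t_k)\eta_j^k$ converges weakly to a measure $\tilde\eta_j$. Since $\Delta$ is compact,
$$\gamma_0+\gamma+\sum_j\tilde\eta_j(\Delta)=1.$$
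By (3), $\tilde\eta_j$ is carried by $\Gamma_j$. With $\omega_j=\tilde\eta_j|_S$, Lemma 2 gives
$$\tilde\eta_j=\gamma\,\frac{\alpha_jf}{|\nabla G_j|}\,\mathcal H|_{R\cap\Gamma_j}+\omega_j.$$
Thus $\gamma_0$, $\gamma$ and the $\omega_j$ do not all vanish. If $\gamma>0$, the weight $\alpha$ defines finite measures and hence a vector $\xi\in D(\bar x)$. Otherwise put $\xi=0$.

We have $-\nabla F_k(x^k)=\gamma_k\nabla\varphi_k(x^k)-\nabla g_0(x^k)$. By (2), this vector divided by $t_k\ge1$ converges to the left-hand side of (10). Since $\mathcal N_{\mathcal X}$ has a closed graph, (10) follows. By (9), $\varphi(\bar x)<p$ implies $\gamma_k\to\infty$, and $\varphi(\bar x)-\mu(\Gamma)>p$ implies $\gamma_k=0$ for large $k$. This proves the last two claims.

b) Since $\gamma_k/t_k\le1$, estimate (7) gives $\omega_j=0$. Theorem 1 gives $D(\bar x)=\partial\varphi(\bar x)$ and $\mu(\Gamma)=0$. So for feasible $\bar x$, part a) is the Fritz John condition, and it is the KKT condition if $\gamma_0>0$.

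If $\gamma_0=0$, which includes the infeasible case, then $\gamma>0$. Hence $\varphi(\bar x)\le p$ and $\xi\in\partial\varphi(\bar x)\cap\mathcal N_{\mathcal X}(\bar x)$. In this case $\ell(v)\le\xi\cdot v\le0$ for all $v\in\mathcal X-\bar x$. □

**Remark 1.** Let $\mathcal X=[l,u]$ be a box, and let $\xi\in\partial\varphi(\bar x)\cap\mathcal N_{\mathcal X}(\bar x)$ in the exceptional case. Then $\gamma\xi-\nabla g_0(\bar x)\in\mathcal N_{\mathcal X}(\bar x)$ for large $\gamma$, unless some index satisfies $\xi_i=0$ and $-\partial_ig_0(\bar x)\notin\mathcal N_{[l_i,u_i]}(\bar x_i)$. These are cases B) and C) of Theorem 5 in Bernhard et al. [2024], with $-\xi$ in place of the smoothed constraint gradient.

**Remark 2.** Several chance constraints $\varphi^i\ge p_i$ can be penalized together if each satisfies Assumptions 1 and 2. At a feasible limit, division by $1+\sum_i\gamma_k^i$ and Theorem 1 give the Fritz John condition. At an infeasible limit, division by $\lambda_k$ gives $\sum_i(p_i-\varphi^i(\bar x))_+\,\xi^i\in\mathcal N_{\mathcal X}(\bar x)$ with $\xi^i\in\partial\varphi^i(\bar x)$.

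Theorem 2 has a converse. It shows that (10) is a necessary optimality condition for $(P)$, and that no KKT-point can be excluded in part b).

**Theorem 3.** *Let $\{\sigma_k\}$ be admissible with $\sigma_k=1$ on $O$, as in (1). Let $\bar x$ be a local minimizer of $(P)$, or a KKT-point at which Assumptions 1 and 2 hold. Then $\bar x$ is the limit of an asymptotically stationary sequence.*

*Proof.* In both cases, $g_0(x)\ge g_0(\bar x)-o(|x-\bar x|)$ for feasible $x$. For a local minimizer this is clear. For a KKT-point with multiplier $\gamma$ and subgradient $\xi$, Lipschitz continuity makes the directional derivatives in Theorem 1 uniform over unit directions. Hence $\varphi(x)-\varphi(\bar x)\le\xi\cdot(x-\bar x)+o(|x-\bar x|)$, and
$$\nabla g_0(\bar x)\cdot(x-\bar x)\ge\gamma\,\xi\cdot(x-\bar x)\ge\gamma(\varphi(x)-p)-o(|x-\bar x|).$$

So for each $\epsilon>0$, the point $\bar x$ is the only minimizer of $g_0+\epsilon|\cdot-\bar x|$ among the feasible points of some closed ball $B$ around $\bar x$. Let $y^k$ minimize $F_k+\epsilon|\cdot-\bar x|$ over $\mathcal X\cap B$. Since $\varphi_k(\bar x)\ge\varphi(\bar x)\ge p$, the minimum is at most $g_0(\bar x)$. The penalty terms are therefore bounded, and by (9) every accumulation point of $\{y^k\}$ is feasible. It follows that $y^k\to\bar x$.

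For large $k$, the point $y^k$ lies in the interior of $B$, and so $\operatorname{dist}(-\nabla F_k(y^k),\mathcal N_{\mathcal X}(y^k))\le\epsilon$. A diagonal choice with $\epsilon\to0$ gives the sequence. □

## 4 Sharpness of the assumptions

In this section $\sigma_k$ is given by (1), and $\beta_k,\lambda_k\to\infty$ are arbitrary.

### 4.1 Analytical example

Smoothness of $\varphi$ cannot replace Assumption 1.

**Example 1** (Spurious limit for an affine probability function). Let $\mu$ be uniform on $[-2,2]^2$, let $J=1$ and $p=1/2$, and let $\mathcal X=[-\frac14,\frac14]^2$. With $\delta^A=(1,0)$, $\delta^B=(-1,0)$, $A=|\delta-\delta^A|^2$ and $B=|\delta-\delta^B|^2$, put
$$g_0(x)=x_1+\tfrac12x_2,\qquad g(x,\delta)=(x_1-\delta_1)(A-x_2)(B-x_2).$$
Up to a null set, $\{g\ge0\}$ is the half-plane $\{\delta_1\le x_1\}$ with the disc $\{A<x_2\}$ added and the disc $\{B<x_2\}$ removed. Thus $\varphi(x)=\frac12+\frac14x_1$ on $\mathcal X$. The origin is feasible and satisfies the LICQ, but it is not a Fritz John point. We show that it is a limit of local minimizers of $(P_k)$.

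First we compute the limit of the measures $\eta^{k,x^k}$ for points $x^k=(x_1^k,0)\to0$. By (3), only the segment $\{\delta_1=0\}$ and the points $\delta^A,\delta^B$ can carry mass.

- Near $\delta^B$ we have $g\ge0$, so the measures vanish.
- Across the segment, $\sigma_k(g)$ falls from $1$ to $o(1)$, and $-\partial_{\delta_1}g=AB$ on the segment in the limit. Integration in $\delta_1$ gives the limit measure $(16AB)^{-1}d\delta_2$.
- Near $\delta^A$ we use the coordinate $s=A$ and the angle $\vartheta$, so that $d\delta=\frac12\,ds\,d\vartheta$. Along each ray, $\sigma_k(g)$ falls from $1$ to $o(1)$, and $-\partial_sg=4+O(\sqrt s+|x_1^k|)$. This gives the mass $\pi/64$ at $\delta^A$.

The gradient $\nabla_xg(0,\cdot)$ equals $(AB,0)$ on the segment and $(0,4)$ at $\delta^A$. Hence
$$\nabla\varphi_k(x_1^k,0)\to(1/4,\ \pi/16).\tag{11}$$

Now let $x^k$ minimize $F_k$ over $\mathcal X^+=[-\frac14,\frac14]\times[0,\frac14]$. Since $F_k(x^k)\le F_k(0)=0$, inequality (9) shows that every accumulation point is feasible and satisfies $g_0\le0$. Hence $x^k\to0$. For large $k$, optimality in $x_1$ gives $\gamma_k\partial_1\varphi_k(x^k)=1$, where $\gamma_k=\lambda_k(p-\varphi_k(x^k))_+$.

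Suppose that $x_2^k=0$ along a subsequence. Then (11) gives $\gamma_k\to4$ and
$$0\le\partial_2F_k(x^k)\to\tfrac12-\tfrac\pi4<0,$$
a contradiction. So for large $k$ the point $x^k$ lies in the interior of $\mathcal X^+$ and is a local minimizer of $(P_k)$.

In this example, with $Z=\partial\Delta$, the set $S$ is finite, so Assumption 2 holds. The Hessians at $\delta^A$ and $\delta^B$ have rank two, and the proof of Lemma 1a gives the integral bound of Assumption 1 for every $q<2$. Therefore neither the rank three nor the threshold $2$ for $q$ can be lowered. The example also shows that the measures $\omega_j$ cannot be omitted from (10).

### 4.2 A necessary and sufficient condition

Finally, we ask what must be required of $G$ if nothing else is known about the dependence on $x$. An *extension* of $G$ is a continuously differentiable map $g:\mathbb R^n\times\mathbb R^d\to\mathbb R^J$, with arbitrary $n$, such that $g(0,\cdot)=G$. The sets $\Gamma_j$, $R$ and $S$ at $\bar x=0$ are the same for all extensions.

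**Theorem 4.** *Let $\sigma_k$ be given by (1) with $1/2<\nu<1$, and let $\beta_k,\lambda_k\to\infty$. Let $\mu$ have a bounded density that is continuous and positive in the interior of $\Delta$, and let $Z=\partial\Delta$. Let $G$ be continuously differentiable with $R\ne\emptyset$ and $\mathcal H(\Gamma\cap\partial\Delta)=0$, and put $p=\mu(G\ge0)$. Then the following are equivalent.*

*i) We have $\nabla G_j\ne0$ on $\Gamma_j$ for all $j$, and $\mathcal H(S)=0$.*

*ii) For every extension, $\varphi$ is Lipschitz continuous near $0$, and $0$ is a Fritz John point of $(P)$ for all $g_0$ and $\mathcal X$ for which it is an accumulation point of a sequence of stationary points of $(P_k)$.*

*Proof.* Theorems 1 and 2 show that i) implies ii). For the converse we distinguish the two ways in which i) can fail.

**Case 1:** An active gradient vanishes, say $\nabla G_1(\bar\delta)=0$ with $\bar\delta\in\Gamma_1$.

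Let $\psi$ be smooth, equal to $1$ on the unit ball and zero outside the ball of radius $2$. Put
$$T(x_1,\delta)=G_1(\delta)\,\psi\big((\delta-\bar\delta)/x_1\big)\quad\text{for }x_1\ne0,\qquad T(0,\cdot)=0.$$
For $|\delta-\bar\delta|\le2|x_1|$ we have $G_1=o(|x_1|)$ and $\nabla G_1=o(1)$. Hence $T=o(|x_1|)$ and $\nabla T=o(1)$ uniformly as $x_1\to0$, and $T$ is continuously differentiable.

Let $L$ be a Lipschitz constant of $G$ near $\bar\delta$. Consider the extension
$$g_1=G_1-T+x_2,\qquad g_j=G_j+Lx_1\quad(j\ge2).$$
For small $x_1>0$ we have $g_1=x_2$ and $g_j\ge0$ for $j\ge2$ on the ball of radius $x_1$ around $\bar\delta$. This ball has positive probability, and the set $\{g\ge0\}$ increases with $x_2$. So $\varphi(x_1,\cdot)$ jumps at $x_2=0$, and $\varphi$ is not Lipschitz continuous near $0$.

**Case 2:** All active gradients are non-zero, and $\mathcal H(S)>0$.

Assumption 1 now holds for every extension. We construct one for which a limit of $\nabla\varphi_k$ lies outside the cone generated by $\partial\varphi(0)$.

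*Step 1: Coordinates.* By Lemma 1b, $\mathcal H(\Pi)>0$. After renumbering, the set $\Pi_{12}$ of points in $\Gamma_1\cap\Gamma_2\cap\operatorname{int}\Delta$ at which $\nabla G_2$ is a negative multiple of $\nabla G_1$ has positive measure.

Cover $\Pi_{12}$ by countably many rotated cylinders $Q=W\times(a,b)$ with closure in $\operatorname{int}\Delta$, such that $\partial_zG_1<0$ and $G_1(w,a)>0>G_1(w,b)$ on the closure. In each of them $\{G_1=0\}$ is a continuously differentiable graph $z=z_1(w)$. For at least one, the set
$$E=\{w\in W:(w,z_1(w))\in\Pi_{12}\}$$
has positive measure. Let $\bar w\in E$ be a density point of $E$, and put $\delta^1=(\bar w,z_1(\bar w))$. Evaluating at $(w,z_1(w))$, define the continuous functions
$$s(w)=-\partial_zG_1,\qquad r(w)=\partial_zG_2/s(w),\qquad\tilde f(w)=f/s(w).$$
All three are positive on $E$.

*Step 2: An inequality for $h$.* For $t\ge0$ let
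$$m(t,r)=\int_0^\infty2y\,h'\big(-y^2-r^2(t-y)_+^2\big)\,dy.$$
This function is continuous. Since $\int_0^\infty2y\,h'(-y^2)\,dy=1$, we have
$$m(t,r)-1=\int_0^t2y\,\big[h'(-y^2-r^2(t-y)^2)-h'(-y^2)\big]\,dy.$$
Because $\nu<1$, we have $c_\nu>0$, and $h'$ is strictly decreasing on $[-c_\nu,0]$. Choose $t_0>0$ with $(1+r(\bar w)^2)t_0^2\le c_\nu$. Then $m(t,r(\bar w))>1$ for $0<t\le t_0$.

Let $\vartheta:\mathbb R^{d-1}\to[0,1]$ be smooth with compact support and $\vartheta(0)=1$, and put $\vartheta_\rho(w)=\vartheta((w-\bar w)/\rho)$. Define
$$M=\int_W\vartheta_\rho\tilde f\,dw,\qquad M'=\int_E\vartheta_\rho\tilde f\,m(t_0\vartheta_\rho,r)\,dw.$$
As $\rho\to0$, the density property of $\bar w$ gives
$$\rho^{1-d}M\to\tilde f(\bar w)\int\vartheta,\qquad\rho^{1-d}M'\to\tilde f(\bar w)\int\vartheta\,m(t_0\vartheta,r(\bar w)).$$
Hence $M'>M$ for all small $\rho$.

*Step 3: The extension.* Choose $\delta^0\in R$ and a regular cylinder $Q^0\ni\delta^0$, with direction $e$, whose closure does not contain $\delta^1$. Let $\theta_0\ge0$ be smooth with compact support in $Q^0$ and $\theta_0(\delta^0)>0$. Let $\theta_1\ge0$ be smooth with compact support in $Q\setminus\overline{Q^0}$ and equal to $1$ near $\delta^1$.

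Fix $\rho$ so small that $M'>M$ and that $\theta_1=1$ near the graph of $z_1$ over $\operatorname{supp}\vartheta_\rho$. Put $\theta=\vartheta_\rho\theta_1$ and, for $x\in\mathbb R^3$,
$$g_j(x,\delta)=G_j\big(\delta-x_1\theta_0(\delta)e\big)+\begin{cases}x_2\,\theta(\delta),&j=1,\\0,&j=2,\\x_3\,\theta_1(\delta),&j\ge3.\end{cases}$$

*Step 4: The subdifferential.* Let $\chi:\mathbb R^d\to[0,1]$ be continuous, compactly supported in $Q^0$ and equal to $1$ on $\operatorname{supp}\theta_0$. Then
$$\varphi(x)=\varphi^\chi(x_1)+\varphi^{1-\chi}(x_2,x_3),$$
and $\varphi_k$ splits in the same way. For the normalized measure $\chi\mu$, all boundary scenarios are regular. Theorem 1 and (4) give $\partial\varphi^\chi(0)=\{c_1\}$, where, in the coordinates of $Q^0$,
$$c_1=\int(\theta_0f)(w,z_*(w))\,dw>0.$$
So every $\zeta\in\partial\varphi(0)$ has $\zeta_1=c_1$, and $\partial_1\varphi_k(x^k)\to c_1$ whenever $x^k\to0$.

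Raising $x_2$ by $t>0$ adds only scenarios with $-t\theta\le G_1+x_2\theta<0$. For small $x_2$ and $t$, these lie close to the graph of $z_1$, where $\theta=\vartheta_\rho$. For each $w$ they fill an interval of length $t\,\vartheta_\rho(w)(s(w)^{-1}+o(1))$, uniformly in $w$. Thus the Clarke directional derivative of $\varphi$ at $0$ in the direction $(0,1,0)$ is at most $M$. In summary,
$$\zeta_1=c_1\quad\text{and}\quad\zeta_2\le M\qquad\text{for all }\zeta\in\partial\varphi(0).\tag{12}$$

*Step 5: The sequence.* Put $\tau_k=\beta_k^{-1/2}$, $x_2^k=-t_0\tau_k$ and $x_3^k=\sqrt{\tau_k}$. For all small $\epsilon>0$ we have $\varphi(-\epsilon,0,0)<p<\varphi(\epsilon,0,0)$. By uniform convergence and the intermediate value theorem, there are $x_1^k\to0$ with
$$\varphi_k(x^k)=p-1/\lambda_k$$
for large $k$. Along a subsequence, the bounded vectors $\xi^k=\nabla\varphi_k(x^k)$ converge to some $\xi$ with $\xi_1=c_1$.

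The integrand in $\xi_2^k=\int\theta\,\partial_1\sigma_k(g)\,d\mu$ is non-negative. Restrict it to the points of $Q$ with $w\in E\cap\operatorname{supp}\vartheta_\rho$, and substitute $z=z_1(w)+\tau_ku$. For fixed $(w,u)$ put $y=s(w)u+t_0\vartheta_\rho(w)$. At $(w,z_1(w))$ we have $G_1=G_2=0$ and $G_j\ge0$ for all $j$. Therefore
$$g_1/\tau_k\to-y,\qquad g_2/\tau_k\to r(w)\big(y-t_0\vartheta_\rho(w)\big),\qquad g_j/\tau_k\to+\infty\quad(j\ge3).$$
It follows that
$$\tau_k\,\partial_1\sigma_k(g)\to2y_+\,h'\big(-y_+^2-r^2(t_0\vartheta_\rho-y)_+^2\big).$$
Fatou's lemma and $du=dy/s(w)$ give $\xi_2\ge M'>M$.

*Step 6: The objective.* Thin out the subsequence so that the norm of each point is less than a quarter of the norm of the preceding one. The balls of radius $|x^k|/2$ around the points $x^k\ne0$ are then disjoint. Let $\psi$ be smooth, equal to $1$ near $0$ and supported in the ball of radius $1/2$. Summing over the subsequence, put
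$$g_0(x)=\xi\cdot x+\sum_k\big((\xi^k-\xi)\cdot(x-x^k)\big)\,\psi\Big(\frac{x-x^k}{|x^k|}\Big).$$
The $k$-th term is $O(|\xi^k-\xi|\,|x^k|)$, and its gradient is $O(|\xi^k-\xi|)$. Hence $g_0$ is continuously differentiable with $\nabla g_0(x^k)=\xi^k$ and $\nabla g_0(0)=\xi$.

Let $\mathcal X=[-1,1]^3$. Since $\lambda_k(p-\varphi_k(x^k))=1$, we have $\nabla F_k(x^k)=0$ along the subsequence. For all other indices take a minimizer of $(P_k)$. Then $0$ is an accumulation point of stationary points.

The Fritz John condition at $0$ would read $\gamma_0\xi=\gamma\zeta$ with $\zeta\in\partial\varphi(0)$. Its first component forces $\gamma_0=\gamma>0$, and its second component then contradicts (12). So ii) fails. □

## 5 Conclusion

We have described the limits of stationary points when smoothing and penalization are driven to their limits together. For continuously differentiable data and bounded support, every limit satisfies a multiplier rule for the original chance-constrained problem. Under Assumptions 1 and 2, the probability function is locally Lipschitz continuous and the rule reduces to Clarke's optimality conditions. Lipschitz continuity by itself does not give this conclusion.

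The necessity in Theorem 4 refers to all extensions of the given constraints and to the smoothing (1) with $1/2<\nu<1$. A particular problem may behave well although condition i) fails. It remains open to find the exact condition for other smoothings and to extend the theory to unbounded supports.
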